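# Finite-Range Coulomb Gas Models with Integer β: The Smallest Transfer Matrix and Lower Bounds for Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pandey, Kumar and Puri solve the Coulomb gas of range $d$ by an integral equation and approximate it by a mean-field theory. We ask how far these solutions can be simplified. We treat the uniform circular gas with a fixed positive integer $\beta$, in the limit of infinitely many levels. The integral equation has exactly $D=\prod_{k=1}^{d-1}(k\beta+1)$ nonzero eigenvalues, counted with multiplicity, and we evaluate their product. No matrix-product or hidden Markov model of size below $D$ reproduces the joint distribution of $2d$ consecutive spacings. For large $d$, even a crude approximation in total variation needs a size growing as a power of $d$. Finally, as $d\to\infty$, the mean-field law for a sum of $n$ consecutive spacings is accurate in total variation if and only if $n\gg d\log d$.

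## 1. Introduction

The level statistics of complex quantum systems are usually compared with two references, the Poisson process and the classical random matrix ensembles [1]. Dyson described the second as a gas in which every pair of levels repels logarithmically [2]. Intermediate statistics arise when each level repels only $d$ neighbors on either side. This gas was analyzed by Bogomolny, Gerland and Schmit (BGS) [3]. Pandey, Kumar and Puri (PKP) call it the *finite-range Coulomb gas* (FRCG) and have applied it to kicked rotors and banded matrices [4–6].

The gas can be solved by an integral equation, which has polynomial solutions when the Dyson parameter $\beta$ is an integer. The polynomial ansatz of BGS has

$$\zeta=(\beta+1)(3\beta+1)\cdots\Big(\tfrac{d(d-1)}2\beta+1\Big)$$

coefficients, and PKP count $\zeta+1$ eigenvalues [5, Sec. 11]. For $d>2$, PKP turn to simulation and to a mean-field (MF) approximation.

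This leaves open whether the difficulty belongs to the method or to the gas. In this paper we answer this question for the uniform circular gas with positive integer $\beta$, with the number of levels sent to infinity first. The solution can be reduced to matrices of size

$$D=(\beta+1)(2\beta+1)\cdots\big((d-1)\beta+1\big), \tag{1}$$

and no exact matrix-product solution is smaller. Thus $D=d!$ for $\beta=1$ and $D=(2d-1)!!$ for $\beta=2$. For large $d$ one has $\log D\sim\frac12\log\zeta$.

We also give lower bounds for approximations at large $d$. A model whose size is a small power of $d$ is nearly singular with respect to the gas on $2d$ spacings. The MF law for a sum of $n$ spacings, proposed in [5] for $n\gtrsim d$, requires $n\gg d\log d$.

The plan is as follows. Sec. 2 defines the models. In Secs. 3 and 4, we reduce the integral equation and evaluate its determinant. Sec. 5 contains the lower bound for exact solutions. Secs. 6 and 7 give consequences for the fluctuation measures and for closed forms of the eigenvalues. In Sec. 8, we estimate the power spectrum of the spacings, which we use for general approximations in Sec. 9 and for the MF approximation in Sec. 10. Sec. 11 is a summary.

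## 2. Finite-Range Coulomb Gas and Matrix-Product Models

Throughout, $\beta\ge1$ and $d\ge2$ are integers, and $\xi=\beta d+1$. Let $s_1,\dots,s_N>0$ be the spacings, with indices modulo $N$ and $N>2d$. A *bond* $e$ is a set of $m$ consecutive indices, $1\le m\le d$. We write $S_e=\sum_{j\in e}s_j$ and $S_n=s_1+\dots+s_n$. The joint probability density (jpd) of the gas is [5, Sec. 7]

$$C\,\delta\Big(\sum_js_j-N\Big)\prod_eS_e^\beta . \tag{2}$$

We work with the constant-pressure version

$$C\,e^{-U},\qquad U=\xi\sum_js_j-\beta\sum_e\log S_e . \tag{3}$$

The product in Eq. (2) is homogeneous of degree $N\beta d$. Under Eq. (3), therefore, $S_N$ is a Gamma variable with shape $N\xi$ and rate $\xi$, and the variables $Ns_j/S_N$ have the jpd (2). Since $S_N/N\to1$, the two versions have the same limit as $N\to\infty$. We denote the limiting jpd of $n$ consecutive spacings by $P^{(n)}$; it is constructed in Sec. 5. Angular brackets denote averages, and $\langle s_j\rangle=1$.

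A *matrix-product model of size $r$* is a probability density

$$Q(s_1,\dots,s_n)=v^{T}A_1(s_1)\cdots A_n(s_n)\,v' . \tag{4}$$

Here $v,v'\in\mathbb C^r$, and the $A_j$ are arbitrary measurable functions with values in the complex $r\times r$ matrices. Two remarks are useful.

1) Independent spacings, as in the MF approximation, have $r=1$. A hidden Markov model with $r$ states has size $r$.

2) Let $n=2d$, and let $s'$ and $s''$ be the first and last $d$ spacings. Our lower bounds use only the following consequence of Eq. (4):

$$Q(s',s'')=\sum_{k=1}^rg_k(s')\,h_k(s''). \tag{5}$$

## 3. Integral Equation: Reduction to $D$ Dimensions

We multiply lengths by $\xi$, so that $t_j=\xi s_j$. As variables we take the distances $a_1\le\dots\le a_{d-1}$ from a level to its $d-1$ predecessors. Define

$$(M(t)f)(a)=t^\beta\prod_{i=1}^{d-1}(t+a_i)^\beta\,f(t,t+a_1,\dots,t+a_{d-2}),\qquad T=\int_0^\infty e^{-t}M(t)\,dt, \tag{6}$$

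acting on continuous functions of polynomial growth. The integral equation of [5, Sec. 11] is the eigenvalue equation of $\xi^{-\xi}T$ in these variables.

The operator $M(t)$ appends a spacing and supplies the weights of the bonds ending with it. Hence, for $n\ge d-1$,

$$(M(t_1)\cdots M(t_n)f)(a)=K(a,b)\,w(t_1,\dots,t_n)\,f(a'). \tag{7}$$

Here $b_j=t_1+\dots+t_j$ and $a'_i=t_{n-i+1}+\dots+t_n$. The factor $w>0$ is the weight of the bonds inside $t_1,\dots,t_n$. The bonds containing both old and new spacings give

$$K(a,b)=\prod_{i,j\ge1,\ i+j\le d}(a_i+b_j)^\beta . \tag{8}$$

Put $n_i=\beta(d-i)$, and let $\mathcal V$ be the space of polynomials with degree at most $n_i$ in each $a_i$. Its dimension is $D$. Since $n_i=n_{i+1}+\beta$ and $n_d=0$, each $M(t)$ preserves $\mathcal V$.

Moreover $K(\cdot,b)\in\mathcal V$, so $T^{d-1}$ maps every function into $\mathcal V$. All generalized eigenfunctions with nonzero eigenvalue therefore lie in $\mathcal V$. From now on we restrict $M(t)$ and $T$ to $\mathcal V$.

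We use the basis of monomials $a^\mu$, and write $|\mu|$ for the total degree. By homogeneity, there are nonnegative integers $c_{\mu\nu}$ such that the nonzero entries are

$$M_{\mu\nu}(t)=c_{\mu\nu}t^{k},\qquad T_{\mu\nu}=c_{\mu\nu}\,k!,\qquad k=\beta d+|\nu|-|\mu| . \tag{9}$$

## 4. Integral Equation: Determinant and Number of Eigenvalues

In this section we show that nothing more can be removed from $\mathcal V$.

**Result 1.** *For all integers $\beta\ge1$ and $d\ge2$, the integral equation has exactly $D$ nonzero eigenvalues, counted with algebraic multiplicity. Moreover,*

$$|\det T|=\eta^{D/(n_1+1)}\prod_{i=1}^{d-2}\rho(n_{i+1})^{D/[(n_i+1)(n_{i+1}+1)]}, \tag{10}$$

*where*

$$\eta=\prod_{j=0}^{n_1}\binom{n_1}{j}\,j!\,(j+\beta)!,\qquad \rho(n)=\prod_{l=0}^n\left[\binom{l+\beta}{\beta}\Big/\binom{n+\beta}{\beta}\right]^{2l+\beta+1}. \tag{11}$$

We factorize $T$ into a moment matrix and $d-1$ operators in two variables.

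### 4.1 Operators in Two Variables

Let $\mathcal P_{m,n}$ be the space of polynomials with degree at most $m$ in $y$ and at most $n$ in $x$. Put $E_m=m+(x-y)\partial_y$. Then

$$E_m\big[(y+t)^mg(x)\big]=m\,(y+t)^{m-1}(x+t)\,g(x).$$

The polynomials in square brackets, with $t$ real and $\deg g\le n$, span $\mathcal P_{m,n}$. Consequently

$$B_n=\frac{n!}{(n+\beta)!}\,E_{n+1}E_{n+2}\cdots E_{n+\beta}$$

maps $\mathcal P_{n+\beta,n}$ into $\mathcal P_{n,n+\beta}$, and

$$B_n\big[(y+t)^{n+\beta}g(x)\big]=(y+t)^n(x+t)^\beta g(x). \tag{12}$$

In either space, let $F_k$ be the subspace divisible by $(y-x)^k$. Then $F_{n+1}=0$. For $k\le n$, the map $(y-x)^kh\mapsto h(x,x)$ identifies $F_k/F_{k+1}$ with the polynomials of degree at most $2(n-k)+\beta$. Direct differentiation gives

$$E_m\big[(y-x)^kh\big]=(y-x)^k\big[(m-k)h+(x-y)\partial_yh\big].$$

Thus $B_n$ respects the subspaces $F_k$, and acts on the $k$th quotient as multiplication by

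$$\frac{n!}{(n+\beta)!}\prod_{m=n+1}^{n+\beta}(m-k)=\binom{n-k+\beta}{\beta}\Big/\binom{n+\beta}{\beta}.$$

The exchange $x\leftrightarrow y$ matches the monomial bases of the two spaces and acts on this quotient as $(-1)^k$. Hence, in the monomial bases,

$$|\det B_n|=\rho(n)\ne0. \tag{13}$$

### 4.2 Factorization of the Integral Operator

For $f\in\mathcal V$ define

$$(Hf)(y,a_1,\dots,a_{d-2})=\int_0^\infty e^{-t}t^\beta(y+t)^{n_1}f(t,t+a_1,\dots,t+a_{d-2})\,dt .$$

This has degree at most $n_1$ in $y$ and at most $n_{i+1}$ in $a_i$.

Let $B^{(i)}$ be $B_{n_{i+1}}$ acting on the pair $(y,a_i)$. By Eq. (12), it replaces the factor $(y+t)^{n_i}$ under the integral by $(y+t)^{n_{i+1}}(a_i+t)^\beta$. After $d-1$ such steps $y$ has disappeared, and the integrand is that of Eq. (6). Therefore

$$T=B^{(d-1)}\cdots B^{(1)}H. \tag{14}$$

Each $B^{(i)}$ exchanges two degree bounds, so all the intermediate spaces have dimension $D$. It consists of $D/[(n_i+1)(n_{i+1}+1)]$ copies of $B_{n_{i+1}}$.

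To evaluate $\det H$, take $f=a_1^k\,g(a_2,\dots,a_{d-1})$ with $g$ a monomial. The polynomial $g(t+a_1,\dots,t+a_{d-2})$ equals $g(a_1,\dots,a_{d-2})$ plus terms of lower total degree in the $a_i$. Thus $H$ is block triangular, with one diagonal block for each of the $D/(n_1+1)$ monomials $g$. In each block, the coefficient of $y^{n_1-j}$ is

$$\binom{n_1}{j}(\beta+j+k)!,\qquad 0\le j,k\le n_1 .$$

The Hankel determinant $\det[(\beta+j+k)!]$ is the product of the squared norms $j!\,(j+\beta)!$ of the monic Laguerre polynomials. Each block therefore has determinant $\pm\eta$.

Eqs. (13) and (14), with $\rho(0)=1$, now give Eq. (10). In particular, $T$ is invertible on $\mathcal V$. Together with Sec. 3, this proves Result 1.

## 5. Lower Bound for Exact Solutions

Result 1 concerns one particular integral equation. We next show that no other choice of matrices does better.

**Result 2.** *For all integers $\beta\ge1$ and $d\ge2$, every $P^{(n)}$ is a matrix-product model of size $D$. No model of size $r<D$ equals $P^{(2d)}$ almost everywhere.*

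By Eq. (7), $M(t_1)\cdots M(t_N)$ has rank one and trace $wK(a',b)$. This is the weight of all bonds on the circle. Under Eq. (3), the jpd of $t_1,\dots,t_n$ is therefore

$$e^{-\sum_jt_j}\,\mathrm{Tr}\big[M(t_1)\cdots M(t_n)T^{N-n}\big]\big/\mathrm{Tr}\,T^N .$$

Every monomial of $\mathcal V$ occurs in $K(\cdot,b)$ with a positive coefficient when all $b_j>0$. Hence all entries of $T^{d-1}$ are positive. By the Perron–Frobenius theorem, $\lambda^{-N}T^N\to\varphi\ell$. Here $\lambda$ is the leading eigenvalue, and $\ell$ and $\varphi$ are positive left and right eigenvectors with $\ell\varphi=1$. We obtain

$$P^{(n)}(s)=(\xi/\lambda)^n\,e^{-\sum_jt_j}\,\ell\,M(t_1)\cdots M(t_n)\,\varphi ,\qquad t_j=\xi s_j . \tag{15}$$

This has size $D$. The finite-$N$ densities are a fixed exponential times polynomials of bounded degree, so they converge pointwise and with all moments.

For the lower bound, apply Eq. (7) to both halves of Eq. (15):

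$$P^{(2d)}(s',s'')=w_-(s')\,K(a,b)\,w_+(s''),\qquad w_\pm>0. \tag{16}$$

Here $a=a(s')$ and $b=b(s'')$ are the distances from the middle level to its left and right neighbors.

By Eq. (7), the range of $T^{d-1}$ lies in the span of the polynomials $K(\cdot,b)$. By Result 1, this span is all of $\mathcal V$. By continuity, any dense set of values of $b$ gives the same span.

Suppose that $P^{(2d)}$ has the form (5). For almost every $s''$, the function $K(a(s'),b(s''))$ of $s'$ is then a combination of the $r$ functions $g_k/w_-$, up to a null set. Hence so is $f(a(s'))$ for every $f\in\mathcal V$. A nonzero polynomial cannot vanish almost everywhere, so $r\ge D$. This proves Result 2.

## 6. Fluctuation Properties for Arbitrary $d$

Eq. (15) has a probabilistic meaning. Let $(\mu_j)$ be the stationary Markov chain with distribution $\ell_\mu\varphi_\mu$ and transition probabilities $T_{\mu\nu}\varphi_\nu/(\lambda\varphi_\mu)$. It mixes exponentially fast. Put $J_j=|\mu_j|$.

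By Eq. (9), $e^{-t}M_{\mu\nu}(t)$ is $T_{\mu\nu}$ times a Gamma density. Given the chain, the spacings $s_j$ are therefore independent Gamma variables with rate $\xi$ and integer shapes $\xi+J_j-J_{j-1}$. Thus the gas is a Poisson process from which a Markov chain has selected points. The MF approximation of [5, Sec. 9] treats $J_j$ as constant.

Following [5], let $p_{n-1}$ be the density of $S_n$ and $\sigma^2(n-1)$ its variance. The two-level functions and the number variance are

$$R_2=1-Y_2=\sum_{n\ge1}p_{n-1},\qquad \Sigma^2(L)=L-2\int_0^L(L-s)Y_2(s)\,ds .$$

**Result 3.** *Fix integers $\beta\ge1$ and $d\ge2$, and put $\gamma(\beta,d)=2\,\mathrm{Var}(J_0)/\xi^2$. Up to errors exponentially small in $n$,*

$$\sigma^2(n-1)=\frac n\xi+\gamma(\beta,d),\qquad \Sigma^2(n)=\sigma^2(n-1)+\frac{\xi^2-1}{6\xi^2}. \tag{17}$$

Conditioning on the chain gives $\sigma^2(n-1)=n/\xi+\mathrm{Var}(J_n-J_0)/\xi^2$. This proves the first relation.

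For the second, the Laplace transform of $R_2$ is

$$\hat R_2(\alpha)=\sum_{n\ge1}z^{n\xi}\big\langle z^{J_n-J_0}\big\rangle,\qquad z=\frac{\xi}{\xi+\alpha}.$$

This matrix geometric series is a rational function of $\alpha$ which vanishes at infinity. Its only pole with $\mathrm{Re}\,\alpha\ge0$ is at $0$, since $|z|<1$ elsewhere in that half-plane.

The difference $\langle z^{J_n-J_0}\rangle-\langle z^{J_0}\rangle\langle z^{-J_0}\rangle$ is a Laurent polynomial of bounded degree. It has exponentially small coefficients and a double zero at $z=1$. Therefore

$$\hat R_2(\alpha)=\frac{1+\gamma\alpha^2/2}{(1+\alpha/\xi)^\xi-1}+O(\alpha^2)=\frac1\alpha-\frac{\xi-1}{2\xi}+\Big(\frac\gamma2+\frac{\xi^2-1}{12\xi^2}\Big)\alpha+O(\alpha^2).$$

It follows that $Y_2$ decays exponentially, that $\int_0^\infty Y_2=(\xi-1)/2\xi$, and that $\int_0^\infty sY_2$ is the coefficient of $\alpha$. Substitution in $\Sigma^2$ proves Result 3.

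## 7. Algebraic Degree of the Eigenvalues

For $\beta=1$ and $d=2$, the eigenvalues involve a single square root [5, Sec. 10]. The determinant (10) limits the extension of such formulas.

**Result 4.** *(a) If $p=\beta(d-1)+1$ is prime, the degree of every eigenvalue of $T$ over $\mathbb Q$ is divisible by $p$.*

*(b) For $\beta=4$ and $d=2$, no eigenvalue of $T$ can be expressed by radicals.*

By Dirichlet's theorem, (a) applies to infinitely many $d$ for each $\beta$.

Let $v_p$ denote the $p$-adic valuation. Since $v_p(k!)\ge(k+1-p)/p$, Eq. (9) gives

$$v_p(T_{\mu\nu})\ge(\beta+|\nu|-|\mu|)/p .$$

Every principal minor of order $j$ thus has valuation at least $j\beta/p$.

In Eq. (11) we have $n_1=p-1$. The prime $p$ occurs only in the $\beta$ factors $(j+\beta)!$ with $j+\beta\ge p$, once in each. Hence $v_p(\det T)=D\beta/p$. The Newton polygon of the characteristic polynomial is a single segment, and every root has valuation $\beta/p$. A monic rational factor of degree $m$ has a constant term of valuation $m\beta/p$. This must be an integer, which proves (a).

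For (b), the characteristic polynomial is a quintic, irreducible by (a). The entries are $T_{\mu\nu}=\binom4\mu(8+\nu-\mu)!$ with $0\le\mu,\nu\le4$. Their $7$-adic valuation is $0$ if $\mu-\nu\ge2$, and $1$ otherwise.

The displacements $\nu-\mu$ in a term of a principal minor sum to zero, so every term is divisible by $7$. In a term of valuation $1$, all displacements but one are at most $-2$, and the remaining one is at most $4$. Such a term has order at most three, and the only one of order three is the cycle $4\to2\to0\to4$. The Newton polygon therefore gives a root of valuation $1/3$.

The order of the Galois group is then divisible by both $3$ and $5$. The group contains the alternating group on five letters and is not solvable. This proves (b).

## 8. Power Spectrum of the Spacings for Large $d$

From now on $\beta$ is fixed. Positive constants $c,C$ depend only on $\beta$, and $o(1)$ refers to $d\to\infty$. Define

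$$G(k)=\sum_j\mathrm{Cov}(s_0,s_j)e^{ijk},\qquad \Phi(k)=\sum_{m=1}^d\frac{\sin^2(mk/2)}{m^2\sin^2(k/2)},\qquad k_0=(\log d)^{-2}.$$

Both functions are even, and we take $0<k\le\pi$. We have

$$c\,(k+1/d)\le\frac1{\Phi(k)}\le C\,(k+1/d),\qquad \Phi(k)=\frac\pi k\Big[1+O\Big(k+\frac1{dk}\Big)\Big]. \tag{18}$$

Indeed, $\sum_{m\ge1}\sin^2(mk/2)/m^2=\pi k/4-k^2/8$, and the terms with $m>d$ contribute at most $1/d$. Also, each term of $\Phi$ is at most $1$, and those with $m\le\pi/k$ are at least $4/\pi^2$.

In this section we show that

$$G(k)\le C\,(k+1/d)\ \text{ for all }k,\qquad G(k)=\frac{1+o(1)}{\beta\,\Phi(k)}\ \text{ uniformly for }k\le k_0 . \tag{19}$$

We use three standard facts [7, 8].

1) Affine images and weak limits of log-concave measures are log-concave (Prékopa).

2) A real log-concave variable satisfies $\|X\|_4\le C\|X\|_1$ (Borell).

3) If $U$ has positive definite Hessian $U''$ on an open convex set, the density $Ce^{-U}$ satisfies $\mathrm{Var}(g\cdot s)\le\langle g^T(U'')^{-1}g\rangle$ for every vector $g$ (Brascamp–Lieb).

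We first work at finite $N$ with Eq. (3). The covariance matrix is circulant, and we call its eigenvalues $G_N(k)$.

### 8.1 Upper Bound

For a vector $h$ write $h(e)=\sum_{j\in e}h_j$, so that $h^TU''h=\beta\sum_eh(e)^2/S_e^2$. Define the symmetric matrix $\Omega$ by $h^T\Omega h=\beta\sum_eh(e)^2/\langle S_e^2\rangle$, and put $v=\Omega^{-1}g$. Then $g\cdot h=\beta\sum_ev(e)h(e)/\langle S_e^2\rangle$, and the Cauchy–Schwarz inequality gives

$$g^T(U'')^{-1}g=\sup_h\frac{(g\cdot h)^2}{h^TU''h}\le\beta\sum_e\frac{v(e)^2S_e^2}{\langle S_e^2\rangle^2}.$$

The right side has average $g^T\Omega^{-1}g$. By fact 3,

$$\frac1{G_N(k)}\ge\beta\sum_{m=1}^d\frac{\sin^2(mk/2)}{\langle S_m^2\rangle\sin^2(k/2)} . \tag{20}$$

Fact 2 gives $\langle S_m^2\rangle\le Cm^2$, so $G_N\le C/\Phi\le C$. This in turn gives $\langle S_m^2\rangle\le m^2+Cm$. Using Eq. (20) again,

$$1/G_N\ge\beta\Phi-C\log d. \tag{21}$$

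### 8.2 Lower Bound

For a real vector $v$, put $\mathcal L=\sum_jv_js_j\partial_j$ and $Z=\mathcal LU-\sum_jv_j$. Partial integration gives $\langle ZF\rangle=\langle\mathcal LF\rangle$. There are no boundary terms for $F=1$, $v\cdot s$ or $Z$, since these grow at most linearly and are bounded near $s_j=0$.

The first choice gives $\langle Z\rangle=0$, that is, $\langle s_j\partial_jU\rangle=1$. The other two give

$$\langle Z\;v\cdot s\rangle=|v|^2,\qquad \langle Z^2\rangle=|v|^2+\beta\sum_e\Big\langle\Big(\sum_{j\in e}v_js_j/S_e\Big)^2\Big\rangle .$$

Take $v_j=\cos jk$ or $\sin jk$. Then $\mathrm{Var}(v\cdot s)=G_N|v|^2$, and Cauchy–Schwarz yields $|v|^2/G_N\le\langle Z^2\rangle$. Adding the two cases,

$$\frac1{G_N(k)}\le1+\beta\sum_{m=1}^d\Big\langle\Big|\chi_m+\frac{W_m}{S_m}\Big|^2\Big\rangle ,$$

where

$$\chi_m(k)=\frac1m\sum_{j=1}^me^{ijk},\qquad W_m=\sum_{j=1}^m(e^{ijk}-\chi_m)s_j .$$

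Since $|W_m|\le2S_m$, we have $|W_m/S_m|\le(|W_m|+2|S_m-m|)/m$. Both $W_m$ and $S_m-m$ have mean zero. Their variances are at most $Cm$, because $G_N\le C$. Thus $\langle|W_m/S_m|^2\rangle\le C/m$. As $\sum_{m\le d}|\chi_m|^2=\Phi$, the triangle inequality gives

$$G_N^{-1/2}\le\sqrt{\beta\Phi}+C\sqrt{\log d}. \tag{22}$$

These bounds do not depend on $N$. The variance of each finite linear combination of spacings converges as $N\to\infty$. Testing with Fejér kernels therefore transfers the bounds to the continuous function $G$. For $k\le k_0$ we have $\Phi\ge c\log^2d$, and Eq. (19) follows.

## 9. Lower Bound for Approximate Solutions

Result 2 does not exclude a small model which is approximately correct. We measure the error by the total variation distance $1-\int\min(P,Q)$, whose largest possible value is $1$.

**Result 5.** *For each integer $\beta\ge1$ and each $0<\epsilon<1$ there is $\delta>0$ with the following property. For all large $d$, every matrix-product model of size $r\le d^{\delta}$ is at total variation distance at least $1-\epsilon$ from $P^{(2d)}$.*

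We construct a multiple of $\log d$ widely fluctuating quantities, each of which can be estimated from either half of the spacings. A small model cannot make the two estimates agree.

### 9.1 Quantities Shared by the Two Halves

Label the levels $x_{-d},\dots,x_d$ with $x_0=0$, and put $u_j=x_j-j$. If $\sum_jc_j=0$, then

$$\Big\langle\Big(\sum_jc_ju_j\Big)^2\Big\rangle=\frac1\pi\int_0^\pi\Big|\sum_jc_je^{ijk}\Big|^2\frac{G(k)}{4\sin^2(k/2)}\,dk . \tag{23}$$

For $L\le d$, define $u_L^\pm=L^{-1}\sum_{j=1}^Lu_{\pm j}$. The Fourier transforms of these averages are $\chi_L$ and $\bar\chi_L$. Since $|\chi_L-1|\le Lk$ and $|\chi_L|\le\pi/(Lk)$,

$$\chi_L(k)=\mathbf 1_{\{k<1/L\}}+\varepsilon_L(k),\qquad|\varepsilon_L(k)|\le\pi\min\Big(Lk,\frac1{Lk}\Big). \tag{24}$$

The indicator cancels in $\chi_L-\bar\chi_L$. Eqs. (19) and (23) then give $\langle(u_L^+-u_L^-)^2\rangle\le C(1+L/d)\le C$.

Fix an integer $q\ge2$, and put $m=\lfloor\log d/(3\log q)\rfloor$ and $L_l=q^l\lceil\sqrt d\,\rceil$. For large $d$ we have $L_m\le d$. Define $X,Y\in\mathbb R^m$ by

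$$X_l=u^-_{L_{l-1}}-u^-_{L_l},\qquad Y_l=u^+_{L_{l-1}}-u^+_{L_l}.$$

Then $X$ depends only on $s'$, and $Y$ only on $s''$. With $C$ independent of $q$,

$$\langle|X-Y|^2\rangle\le Cm. \tag{25}$$

Next we bound the covariance of $X$ from below. By Eqs. (18) and (19), $G(k)\ge ck$ for $k<1/L_0$. Hence, for $\theta\in\mathbb R^m$,

$$\mathrm{Var}(\theta\cdot X)\ge c\int_0^{1/L_0}\Big|\sum_l\theta_l\big(\chi_{L_{l-1}}-\chi_{L_l}\big)\Big|^2\frac{dk}k .$$

Insert Eq. (24). The differences of indicators have disjoint supports, and their combination has norm $|\theta|\sqrt{\log q}$ in $L^2(dk/k)$. For the remainder, note that $\sum_l|\varepsilon_{L_l}|\le4\pi$ and $\int|\varepsilon_L|\,dk/k\le2\pi$. By Cauchy–Schwarz its norm is at most $C|\theta|$. For large $q$, all eigenvalues of $\mathrm{Cov}(X)$ are therefore at least $c\log q$.

We now use the slicing theorem of Klartag and Lehec [9], together with Fradelizi's comparison between the maximum of a log-concave density and its value at the mean [10]. They show that a log-concave density on $\mathbb R^m$ is bounded by $C^m(\det\mathrm{Cov})^{-1/2}$, with $C$ universal. A ball of radius $\kappa\sqrt m$ has volume at most $(C\kappa)^m$. Thus

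$$\sup_y\mathrm{Prob}\big(|X-y|\le\kappa\sqrt m\big)\le\big(C\kappa/\sqrt{\log q}\big)^m. \tag{26}$$

By Eq. (25), we can choose $\kappa$, independently of $q$, so that $\mathrm{Prob}(|X-Y|>\kappa\sqrt m)\le\epsilon/3$. We then choose $q$ so that the right side of Eq. (26) is at most $2^{-m}$.

### 9.2 Comparison with a Model of Size $r$

Write $P=P^{(2d)}$, and let $P'$ and $Q'$ be the marginal densities of $s'$. By Eq. (5), the conditional densities $Q(s',\cdot)/Q'(s')$ are unit vectors in a subspace of $L^1$ of dimension at most $r$.

By Auerbach's lemma, this subspace has a basis of unit vectors in which every unit vector has coordinates of modulus at most $1$. Let $h$ be the sum of the moduli of the basis functions. Then, almost everywhere,

$$Q(s',s'')\le Q'(s')\,h(s''),\qquad\int h\le r .$$

We split $\int\min(P,Q)$ into three regions.

1) The region $|X-Y|>\kappa\sqrt m$ has $P$-probability at most $\epsilon/3$.

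2) The region $Q'>3P'/\epsilon$ has $P$-probability at most $\epsilon/3$.

3) In the remaining region, $Q\le3P'(s')h(s'')/\epsilon$ and $|X(s')-Y(s'')|\le\kappa\sqrt m$. Integrating first over $s'$ with Eq. (26), its $Q$-probability is at most $3r\,2^{-m}/\epsilon$.

Take $\delta=\log2/(4\log q)$. For $r\le d^\delta$, the third contribution tends to zero as $d\to\infty$. This proves Result 5.

## 10. Mean-Field Approximation for Large $d$

A small model may still describe a single observable well. The MF approximation replaces $p_{n-1}$ by the Gamma density with shape $n\xi$ and rate $\xi$. We now determine when this is accurate.

**Result 6.** *Fix an integer $\beta\ge1$ and let $d\to\infty$.*

*(a) The constant in Eq. (17) is $\gamma(\beta,d)=\big(\frac{2}{\pi^2\beta}+o(1)\big)\log d$.*

*(b) For $n=n(d)\ge1$, the total variation distance between $p_{n-1}$ and its MF approximation tends to zero if and only if $n/(d\log d)\to\infty$.*

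### 10.1 Lower Bound on the Variance

By Sec. 6, $G-1/\xi$ is the power spectrum of $(J_j-J_{j-1})/\xi$, so it is nonnegative. Put $k_1=(\log d)^2/d$. By Eqs. (18) and (19), both $G$ and $G-1/\xi$ equal $(1+o(1))k/(\pi\beta)$ on $[k_1,k_0]$. Hence, uniformly in $n$,

$$\sigma^2(n-1)-\frac n\xi\ge\frac{4+o(1)}{\pi^2\beta}\int_{k_1}^{k_0}\sin^2\Big(\frac{nk}2\Big)\frac{dk}k . \tag{27}$$

Letting $n\to\infty$ gives the lower bound in (a).

### 10.2 Upper Bound on the Variance

Condition on the $2d$ spacings around level $0$. By Eqs. (7) and (15), the probability that $\mu_0=\mu$ is proportional to the term containing $a^\mu$ in $K(a,b)$. The conditional generating function of $J_0$ is therefore $K(za,b)/K(a,b)$.

So $J_0$ is conditionally a sum of independent Bernoulli variables. There are $\beta$ of them for each pair with $i+j\le d$, with parameter $y_{ij}=a_i/(a_i+b_j)$. It follows that

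$$\mathrm{Var}(J_0)\le\beta d^2+\beta^2\,\mathrm{Var}\Big(\sum_{i+j\le d}y_{ij}\Big). \tag{28}$$

With $m=i+j$ we have the identity

$$y_{ij}-\frac im=-\frac{ju_{-i}+iu_j}{m^2}-\Big(y_{ij}-\frac im\Big)\frac{u_j-u_{-i}}m .$$

Eqs. (19) and (23), with fact 2, give $\|u_j\|_4\le C\sqrt{\log d}$ for $|j|\le d$. Since $|y_{ij}-i/m|\le1$, the identity first yields $\|y_{ij}-i/m\|_4\le C\sqrt{\log d}/m$. Its last term then has $L^2$ norm at most $Cm^{-2}\log d$.

Up to a constant and an $L^2$ error $O(\log^2d)$, the sum in Eq. (28) is thus

$$\sum_{j=1}^{d-1}\omega_j\,(2u_0-u_j-u_{-j}),\qquad \omega_j=\sum_{i=1}^{d-j}\frac{i}{(i+j)^2}.$$

Its Fourier transform is $\psi(k)=2\sum_j\omega_j(1-\cos jk)$. The $\omega_j$ decrease, $\omega_1\le\log d$, and $2\sum_j\omega_j\le d$. Using summation by parts for the last bound,

$$0\le\psi(k)\le\min\Big(d^3k^2,\ 2d,\ d+\frac{2\pi\log d}k\Big).$$

In Eq. (23), the range $k\le1/d$ contributes $O(d^2)$. The ranges $[1/d,k_1]$ and $[k_0,\pi]$ contribute $O(d^2\log\log d)$. The range $[k_1,k_0]$ contributes at most $(1+o(1))\,d^2\log d/(\pi^2\beta)$. Since $\xi\sim\beta d$, Eq. (28) completes the proof of (a).

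### 10.3 Range of Validity

Suppose that $n/(d\log d)\to\infty$. By (a), $\langle(J_n-J_0)^2\rangle\le Cd^2\log d=o(n\xi)$. Two unit-rate Gamma densities with shapes $l$ and $l+1$ have ratio $t/l$, so their distance is at most $1/(2\sqrt l)$. Given the chain, the shape of $S_n$ differs from $n\xi$ by $J_n-J_0$, which is $o(\sqrt{n\xi})$ in probability. The distance in (b) therefore tends to zero.

Conversely, suppose that $n/(d\log d)$ is bounded along a subsequence. For $n\ge\sqrt d$, the range $[d^{-1/2},k_0]$ contributes at least $c\log d$ to Eq. (27). For $n<\sqrt d$, the range $[k_0/2,k_0]$ contributes at least $ck_0^2\gg n/\xi$. In both cases the variance of

$$\tilde S=(S_n-n)\big/\sqrt{n/\xi}$$

exceeds $1$ by a fixed amount.

If the distance tended to zero, $\tilde S$ would converge in law to a standard Gaussian. Fact 2 and the Paley–Zygmund inequality would then bound its second moment, and hence its fourth. Its variance would tend to $1$, a contradiction. This proves (b).

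Having completed the proofs, we compare them with earlier work.

1) The integral equation, its polynomial solutions, the count $\beta+1$ for $d=2$, and the slope $1/\xi$ of the number variance appear in [3]. The first relation in Eq. (17) is derived for $d=2$ in [5]. The second is obtained there within the MF approximation, and is proposed for $d=2$.

2) For $\beta=1$, the fact that the kernel (8) has rank $d!$ is contained in the Cauchy formula for the Schubert polynomials of Lascoux and Schützenberger [11]. The $E_m$ are classical polarization operators, and the invertibility of $B_n$ is a standard fact about $\mathfrak{sl}_2$. The step specific to the gas is the factorization (14).

3) For $d=1$, the selection from a Poisson process is deterministic. It is the daisy model of Hernández-Saldaña, Flores and Seligman [12].

4) Rank bounds for hidden Markov models go back to Gilbert [13]. Temme and Verstraete [14] bound the size of nonnegative matrix products by the information shared across a cut. Sec. 9 follows a related idea without assuming nonnegative matrices.

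5) Convexity in the spacings is an established tool for the infinite-range gas; see, for example, [15]. Sec. 8.2 uses a Bogoliubov inequality in the classical form given by Mermin [16].

## 11. Summary and Discussion

For positive integer $\beta$, the smallest exact matrix-product solution of the FRCG has size $D=\prod_{k<d}(k\beta+1)$. The earlier count can thus be reduced to about its square root on a logarithmic scale, and no further. The remaining factorial growth is a property of the gas itself.

For approximations to the jpd of $2d$ spacings at large $d$, we have proved a power-law lower bound. For the distribution of a single sum of $n$ spacings, the MF approximation becomes accurate precisely when $n\gg d\log d$.

Some questions remain. We have no matching upper bound for Result 5, so the size needed for a good approximation lies between a power of $d$ and $D$. We have not shown that the $D$ eigenvalues are distinct, or that all of them enter a particular observable such as $Y_2$. Non-integer $\beta$ is outside the scope of this paper.

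## Appendix

### Matrix Sizes and Checks for Small $d$

Each entry below gives $\zeta$, followed by the minimal size $D$.

| | $\beta=1$ | $\beta=2$ | $\beta=4$ |
|---|---|---|---|
| $d=2$ | 2, 2 | 3, 3 | 5, 5 |
| $d=3$ | 8, 6 | 21, 15 | 65, 45 |
| $d=4$ | 56, 24 | 273, 105 | 1625, 585 |
| $d=5$ | 616, 120 | 5733, 945 | 66625, 9945 |

For $d=2$ and $\beta=1$, the eigenvalues of $T$ are $2\pm\sqrt6$, and $J_0$ is uniform on $\{0,1\}$. This gives $\gamma(1,2)=1/18$, as in [5].

For $d=2$ and $\beta=2$, Eq. (10) gives $|\det(\xi^{-\xi}T)|=1152/5^{15}\approx3.77\times10^{-8}$. This agrees with the eigenvalues tabulated in [5]. The eigenvalue listed there as $0$ for $\beta=4$ is small but nonzero, by Result 1.

For $d=3$ and $\beta=1$, in the basis $1,\ a_1,\ a_1^2,\ a_2,\ a_1a_2,\ a_1^2a_2$,

$$T=\begin{pmatrix}6&24&120&24&120&720\\2&6&24&12&48&240\\0&0&0&2&6&24\\2&6&24&6&24&120\\1&2&6&4&12&48\\0&0&0&1&2&6\end{pmatrix}.$$

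Here $|\det T|=576=48^2/4$, in agreement with Eq. (10). Also $\mathrm{Tr}\,T^2=1848$ and $\mathrm{Tr}\,T^3=87120>1848^{3/2}$. Some eigenvalues are therefore not real, in contrast to the case $d=2$.
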